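# Lossless Shape Representation using the Distribution of Distances: the Case of Random Digital Images

Claude

*Autonomous unpublished manuscript*

**Abstract—** The unlabeled pairwise distances of a generic point-set determine its shape. Digital images are far from generic: the $N^2$ pixels of a square grid span only $O(N^2/\sqrt{\log N})$ different distances. We show that the distribution of distances is nevertheless lossless for almost every binary image. More precisely, keep each point of an $N\times N$ grid independently with a fixed probability in $(0,1)$. With probability tending to one, the only subsets of the grid with the same distribution of distances are the copies of this set under the eight symmetries of the square. The same holds after Gaussian blurring. It also holds for uniformly random images with a fixed number of grey levels, when each pair of pixels is weighted by the product of its levels. Uniqueness fails for real-valued grey levels and for grids of dimension three or more.

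## I. INTRODUCTION

A convenient way to index a collection of shapes is to store, for each one, the distribution of the distance between two of its points. This requires neither alignment nor labeling. Boutin and Kemper [1], [2] proved that it loses no information about a generic point-set, and Boutin, Lee and Comer [3] extended this to generic planar point-sets blurred by Gaussian noise.

The shapes stored in a computer, however, are usually sets of pixels. As pointed out in [3], experiments on small grids produce non-generic point-sets quite often. When a shape occupies a fixed fraction of a large grid, its distances repeat many times, and its histogram of distances has fewer entries than the image has pixels. One might therefore expect a typical image to share its histogram with many others.

We prove the opposite: as the resolution grows, almost every binary image is determined by its histogram among all binary images on the same grid, up to the symmetries of the square. Section II reviews earlier work. Section III states the result, Section IV shows where uniqueness fails, and Section V contains the proof.

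## II. THE GENERIC CASE

Following [3], we call the multiset of squared pairwise distances of a point-set its *bag of distances*.

**Theorem 1 ([1], [2]):** For each $n\ge4$ there is a nonzero polynomial $f$ in $2n$ variables with the following property. If $p_1,\dots,p_n\in\mathbb R^2$ satisfy $f(p_1,\dots,p_n)\neq0$, then every planar point-set with the same bag of distances is congruent to $\{p_1,\dots,p_n\}$.

This theorem has been extended to partial lists of distances [4] and to Gaussian mixtures with identity covariance and generic means in $\mathbb R^d$ [5]. These results do not cover dense subsets of a grid. For instance, the explicit criterion of [2] rejects every point-set with a repeated distance, and hence every subset of an $N\times N$ grid with more than $2N$ points.

More is known when the *direction* of each difference vector is also recorded. The data then form an autocorrelation, and uniqueness follows from the irreducibility of a polynomial [6]. On a line, distances and autocorrelation carry the same information. Kogler's proof of the Odlyzko–Poonen conjecture [7] thus shows that almost every subset of an integer interval is determined by its distances. In the plane, discarding directions destroys this factorization and leaves fewer equations than unknowns.

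The planar problem also arises in materials science, where the histogram corresponds to the radial two-point correlation function of a digitized medium. Ambiguous media were studied by Jiao, Stillinger and Torquato [8], and the number of media sharing a correlation function was estimated numerically by Gommes, Jiao and Torquato [9]. We know of no earlier uniqueness theorem for typical dense planar images.

## III. THE DIGITAL CASE

Let $L=(N-1)/2$ and $\Omega=\{-L,-L+1,\dots,L\}^2$. Let $G$ be the group of the eight symmetries of $\Omega$. Fix $Q\ge2$ and put $\mathcal A=\{0,\dots,Q-1\}$. An *image* is a map $a:\Omega\to\mathcal A$. Its *histogram of distances* is
$$H_a(m)=\sum_{\{x,y\}:\ \|x-y\|^2=m}a(x)a(y),\qquad m\ge1 .$$
We use the same formula for real-valued functions. When $Q=2$, an image is a subset of $\Omega$ and $H_a$ is its bag of distances.

Fix a probability distribution $\nu$ that gives positive mass to every element of $\mathcal A$. A *random image* has independent pixel values with law $\nu$.

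**Theorem 2:** Let $Q$ and $\nu$ be fixed, and let $N\to\infty$.

1. There are sets $\mathcal T_N$ of images, of probability tending to one, such that $a,b\in\mathcal T_N$ have the same histogram if and only if $b=a\circ g$ for some $g\in G$.
2. Suppose that $Q=2$ or that $\nu$ is uniform. With probability tending to one, a random image $a$ has the property that *every* image $b:\Omega\to\mathcal A$ with $H_b=H_a$ equals $a\circ g$ for some $g\in G$.

In particular, the subsets of the grid have $(1+o(1))\,2^{N^2-3}$ different bags of distances.

For a nonempty $A\subset\Omega$ and $\sigma>0$, let $\rho_{A,\sigma}$ be the equal-weight mixture of the Gaussians $N(x,\sigma^2 \mathrm{Id})$, $x\in A$. Its *distribution of distances* is the law of the squared distance $\Delta$ between two independent samples.

**Corollary:** Let $A$ contain each pixel independently with a fixed probability in $(0,1)$. With probability tending to one, the following holds for all nonempty $B\subset\Omega$ and all $\sigma,\sigma'>0$. The mixtures $\rho_{A,\sigma}$ and $\rho_{B,\sigma'}$ have the same distribution of distances if and only if $\sigma=\sigma'$ and $B=gA$ for some $g\in G$.

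*Proof:* By the computation in [3], for $t<1/(4\sigma^2)$,
$$E(e^{t\Delta})=\frac{1}{|A|^2(1-4\sigma^2t)}\sum_{x,y\in A}\exp\Big(\frac{\|x-y\|^2t}{1-4\sigma^2t}\Big).$$
The point where this function blows up determines $\sigma$. Distinct exponentials are linearly independent, so the function also determines $1/|A|$ and every $H_A(m)/|A|^2$. Now apply Theorem 2. ∎

Theorem 2 concerns exact histograms and images on the same grid. Our proof does not treat competing point-sets off the grid, and it gives neither a rate of convergence nor an efficient reconstruction algorithm.

## IV. COUNTING TESTS

Simple counts show that both the quantization of the grey levels and the dimension matter.

**Proposition:**

1. For large $N$, Lebesgue-almost every $a\in(0,1)^\Omega$ lies on a manifold of dimension $(1-o(1))N^2$ on which the histogram is constant.
2. There is an absolute constant $C_0$ such that, if $Q\ge\exp(C_0\sqrt{\log N})$, a uniformly random image shares its histogram with at least $Q^{N^2/2}$ images, with probability tending to one.
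3. For fixed $\nu$ and $d\geq3$, there is $c>0$ such that a random image on the $d$-dimensional grid of side $N$ shares its histogram with at least $e^{cN^d}$ images, with probability tending to one.

*Proof:* By Landau's theorem on sums of two squares [10], the planar grid has $\Lambda=O(N^2/\sqrt{\log N})$ different distances. The polynomial map $a\mapsto H_a\in\mathbb R^\Lambda$ has constant rank, at most $\Lambda$, on an open set of full measure. This proves 1.

Suppose that there are at most $M$ histograms and that each image has probability at most $\pi$. The probability that fewer than $F$ images have the histogram of a random image is then at most $MF\pi$. In case 2, we have $M\le(N^4Q^2)^\Lambda\le Q^{N^2/4}$ for large $C_0$ and $N$. In case 3, we have $M\le\exp(O(N^2\log N))$ and $\pi\le(\max\nu)^{N^d}$. ∎

## V. PROOF OF THEOREM 2

We scan the image from the corners inward and build a filter that usually reads the next pixel from the histogram and the preceding pixels. This shows that two typical images with the same histogram and the same corners differ in few pixels, and a rank estimate then shows that they are equal. To prove that the corners do agree, we change one pixel in one image and examine how the other image must respond.

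The filter borrows matched filtering and successive decoding from communication theory (see, e.g., [11]). The fact that $o(n)$ integer measurements can determine $n$ bits is familiar from coin weighing [12]. The two estimates for lattice points on convex curves used below go back to Jarník [13].

Let $p$ and $v$ be the mean and variance of $\nu$, and let $q=1-\min\nu$. Positive constants $c,C$ depend only on $\nu$, and $N$ is always large. We write $\mathbb N=\{0,1,\dots\}$ and $I=\{0,\dots,2Q-2\}$. For $k\in\mathbb N^2$, we write $|k|=k_1+k_2$ and $\bar k=(k_2,k_1)$. Let $r_2(m)$ be the number of vectors in $\mathbb Z^2$ of squared length $m$. We use three standard facts.

* The sum of $|\pi|^{-2}$ over the Gaussian primes with $|\pi|^2\le X$, taken up to units, is $\log\log X+O(1)$. This is Mertens' theorem for the residue classes modulo 4 [10].
* $\sum_{m\le X}r_2(m)^2=O(X\log X)$ [14].
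* A polynomial $Z$ of degree at most three in independent variables of law $\nu$ satisfies $E(Z^{100})\le C\,E(Z^2)^{50}$. This is hypercontractivity [15, Ch. 10].

### A. The grid and the corner model

Number the open quadrants $1,\dots,4$ counterclockwise, and let $i^*$ be the quadrant opposite to $i$. We write a pixel $x$ of quadrant $i$ as $(i,k)$, where $k=(L-|x_1|,L-|x_2|)$. The *depth* of any pixel is $d(x)=2L-|x_1|-|x_2|$, so that $d(i,k)=|k|$. The *label* of a pair of pixels is $\lambda(x,y)=\|x-y\|^2$. The pair $(i,k),(i^*,l)$ has label $m(k+l)$, where
$$m(z)=(2L-z_1)^2+(2L-z_2)^2.$$

The *corner model* has pixel set $\Omega_\infty=\{1,2,3,4\}\times\mathbb N^2$, with $d(i,k)=|k|$. Here the pair $(i,k),(i^*,l)$ has label $\{z,\bar z\}$, where $z=k+l$, and other pairs have no label. We write $H_a(z)$ for the sum of $a(x)a(y)$ over the unordered pairs with label $\{z,\bar z\}$. Random images are defined as before, and $\mathcal A^{\Omega_\infty}$ carries the compact product topology.

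**Claim 1:** If an image $a$ on $\Omega$ and an image $a^\circ$ on $\Omega_\infty$ agree up to depth $\sqrt L$, then $H_a(m(z))=H_{a^\circ}(z)$ for $|z|<\sqrt L$.

*Proof:* Any pair $x,y\in\Omega$ has label $m(z')$, where $z'_r=2L-|x_r-y_r|$ for $r=1,2$. The quantity $8L^2-m(z')=4L|z'|-\|z'\|^2$ lies between $2L|z'|$ and $4L|z'|$. Hence $m(z')=m(z)$ implies $|z'|\le2|z|$. It also implies
$$4L(|z'|-|z|)=\|z'\|^2-\|z\|^2.$$
The right side has absolute value less than $4L$, so both sides vanish and $z'\in\{z,\bar z\}$. Since $z'_1,z'_2<L$, the two pixels lie in opposite quadrants, and their corner coordinates sum to $z'$. ∎

Four elements of $G$ preserve the union of quadrants 2 and 4. A *twist* acts as one of these elements on that union and fixes every other pixel. Twists are involutions. Both $G$ and the twists act on $\Omega_\infty$ through the coordinates $(i,k)$.

A *rearrangement* of $\Omega_\infty$ permutes the four corners and transposes some of them by $k\mapsto\bar k$. Let $\Gamma$ be the group of rearrangements that keep opposite corners opposite and transpose both or neither of two opposite corners. Its 32 elements preserve labels. They are exactly the maps $g\circ\Phi$, with $g\in G$ and $\Phi$ a twist.

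### B. Reading one pixel

We treat the two models together, with the following parameters.

* On the grid, $J=\lfloor\frac18\log_2N\rfloor$, $R=(\log N)^{0.9}$, and $\tau(x)=(L+|x_1|)^2+(L+|x_2|)^2$.
* In the corner model, $J\ge1$ is arbitrary, $R=2$, and $\tau(x)=-d(x)$.

Let $K$ be the set of pixels of depth at most $2^{2J+4}$. On the grid, this depth is at most $16N^{1/4}$.

Fix $x=(i,k)\notin K$. The *past* of $x$ is $K\cup\{x':\tau(x')>\tau(x)\}$. All other pixels, including $x$, form its *future*. For $J<j\le2J$, consider the box
$$Y_j=\{(i^*,l):2^j\le l_1,l_2<2^{j+1}\}\subset K.$$
Call $y\in Y_j$ *light* if every pixel belongs to at most $R$ pairs with label $\lambda(x,y)$.

**Claim 2:** In both models:

(a) At least a tenth of the pixels of $Y_j$ are light.

(b) Let $y\in Y_j$ and let $x'$ be in the future of $x$. At most 8 pixels $y'$ satisfy $\lambda(x',y')=\lambda(x,y)$. Each has depth less than $2^{j+4}$, and so lies in $K$.

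(c) If $x'\ne x$, at most $2^j$ pixels $y\in Y_j$ satisfy $\lambda(x',y)=\lambda(x,y)$.

*Proof:* In the corner model, every $y$ is light and there are at most two pixels $y'$ in (b). They satisfy $d(x')+d(y')=d(x)+d(y)$, so $d(y')\le d(y)<2^{j+2}$. In (c), we must have $x'=(i,k')$ with $k'+l=\bar k+\bar l$, which fixes $l_1-l_2$.

Now consider the grid, and put $t=2^j>N^{1/8}$.

(a) The differences $\xi=x-y$ fill a $t\times t$ box of nonzero Gaussian integers of norm at most $2N^2$. Let $\omega(\xi)$ count the Gaussian prime factors of $\xi$ with multiplicity. Primes of norm greater than $N^{1/16}$ contribute $O(1)$ to $\omega(\xi)$. The other primes have $O(N^{1/16}\log N)$ powers $\zeta$ of norm at most $2N^2$. By comparing areas, the proportion of the box divisible by $\zeta$ is at most
$$(1/|\zeta|+2/t)^2\le|\zeta|^{-2}+8/t.$$
The mean of $\omega$ over the box is thus at most $\log\log N+O(1)$. By Markov's inequality, $\omega(\xi)\le\frac54\log\log N$ on at least a tenth of the box. For these $\xi$, unique factorization gives $r_2(|\xi|^2)\le4\cdot2^{\omega(\xi)}\le R$, because $\frac54\log2<0.9$.

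(b) Expanding the squares gives
$$\tau(x)-\|x-y\|^2\le4L\,d(y),\qquad \tau(x')-\|x'-y'\|^2\ge L\,d(y').$$
Since $\tau(x')\le\tau(x)$, we get $d(y')\le4d(y)<2^{j+4}$. The pixels $y'$ lie on a circle of radius $\|x-y\|\ge L$. Three of them in the same corner would form a lattice triangle with sides $O(N^{1/4})$ and area at least $1/2$. Its circumradius would be $O(N^{3/4})$, which is impossible.

(c) These pixels lie on the bisector of $x$ and $x'$. ∎

Let $n_j$ be the number of light pixels of $Y_j$. Give each of them the weight $w(y)=1/(vJn_j)$, and give all other pixels weight zero. Then
$$\sum_yw(y)=\frac1v,\qquad w(y)\le\frac{C}{J4^j}\quad\text{on }Y_j .$$
For an image $a$, put $s=a-p$. For a function $F$ of the label, define the filter
$$\varphi_x^a(F)=\sum_yw(y)\,s(y)\,F(\lambda(x,y)).$$
Let $a^x$ be equal to $a$ on the past of $x$ and to $p$ on its future. The error of the filter is
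$$Z_x(a)=\varphi_x^a(H_a-H_{a^x})-s(x).\tag{1}$$

**Claim 3:** For a random image, $E(Z_x^2)\le CR/J$.

*Proof:* By Claim 2(b), a pair with label $\lambda(x,y)$ either lies in the past or joins a future pixel to $K$. Therefore
$$Z_x=\sum_{x'\text{ future}}U(x')s(x')-s(x),\qquad U(x')=\sum_{y,y':\ \lambda(x',y')=\lambda(x,y)}w(y)s(y)a(y').\tag{2}$$
The coefficients $U(x')$ depend only on $a|_K$, and so are independent of the future. The expectation of $s(y)a(y')$ is $v$ if $y=y'$ and zero otherwise. Hence $EU(x)=1$, and
$$E(Z_x^2)=v\sum_{x'}\operatorname{Var}U(x')+v\sum_{x'\ne x}\big(EU(x')\big)^2 .$$

By Claim 2(c), $0\le EU(x')\le C/J$ for $x'\neq x$. Since only light pixels have weight, $\sum_{x'}EU(x')\le R$. The second sum is thus at most $CR/J$.

Let $n(x',y)\le8$ be the number of pixels $y'$ in Claim 2(b), and write $s(y)a(y')=p\,s(y)+s(y)s(y')$. The variables $s(y)$ are uncorrelated. So are the products $s(y)s(y')$ for different unordered pairs, including those with $y=y'$. It follows that
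$$\operatorname{Var}U(x')\le C\sum_yw(y)^2n(x',y).$$
For a light $y\in Y_j$, there are $O(4^j)$ possible pixels $y'$, each paired with at most $R$ pixels $x'$. Consequently,
$$\sum_{x'}\operatorname{Var}U(x')\le C\sum_{J<j\le2J}4^j\cdot\frac1{(J4^j)^2}\cdot R\,4^j=\frac{CR}J.\qquad∎$$

Call $x$ *bad* for $a$ if $|Z_x(a)|\ge1/6$. By convention, the pixels of $K$ are not bad, and the grid pixels on the coordinate axes are bad.

**Claim 4:**

(a) On the grid, a random image has at most $N^2/\log^4N$ bad pixels, with probability tending to one.

(b) In the corner model, let $\varepsilon,\delta>0$ and take $J$ large enough. With probability at least $1-\delta$, the following holds for all large $h$. At most $\varepsilon h^2$ pixels of depth at most $h$ are bad. Moreover, for every $F$ with $|F|\le2Q$, at most $\varepsilon h^2$ pixels $x\notin K$ of depth at most $h$ satisfy $|\varphi_x^a(F)|\ge1/6$.

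*Proof:* (a) By (2), $Z_x$ has degree at most three. Claim 3 and hypercontractivity give $E(Z_x^{100})\le C(\log N)^{-5}$. The expected number of bad pixels is therefore $O(N^2/\log^5N)$, and Markov's inequality applies.

(b) Condition on $a|_K$. Consider the pixels $(i,k)$ for which $k_1$, $k_2$ and $|k_1-k_2|$ all exceed a large constant depending on $J$. These form eight wedges and omit only $o(h^2)$ pixels of depth at most $h$. On each wedge, (2) is a fixed linear combination of the values of $s$ at the pixels $g(i,k+e)$, where $g\in G$ and $e$ ranges over a fixed finite set.

The variables $Z_x$ on a wedge thus split into finitely many families, each independent and identically distributed. By the strong law of large numbers, the number of bad pixels up to depth $h$, divided by $h^2$, converges almost surely. By Claim 3 and Fatou's lemma, the unconditional expectation of the limit is at most $C/J$. Markov's inequality gives the first assertion.

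For the second, write $\varphi^a_{(i,k)}(F)=\sum_l\chi_i(l)F(k+l)$, where $\chi_i(l)=w(i^*,l)s(i^*,l)$ does not depend on $k$. Plancherel's theorem gives, for large $h$,
$$\sum_{|k|\le h}\Big(\sum_l\chi_i(l)F(k+l)\Big)^2\le C\|\hat\chi_i\|_\infty^2h^2 .$$
The restriction of $s$ to a $t\times t$ box has autocorrelation $O(t^2)$ at the origin. At each of the other $O(t^2)$ shifts, its autocorrelation has second moment $O(t^2)$. The squared supremum of its Fourier transform is bounded by the sum of the absolute values of these autocorrelations, and so has expectation $O(t^3)$. Summing over the boxes gives
$$E\|\hat\chi_i\|_\infty\le\frac CJ\sum_j2^{-j/2}\le \frac CJ.$$
Markov's inequality finishes the proof. ∎

### C. Comparing two images

The next claim says that two images cannot differ in many places if their difference is predictable.

**Claim 5:** Consider $n$ ordered pixels. For each pixel $x$, let $f_x(a,b)$ be an integer depending only on the values of $a$ and $b$ before $x$. Call $x$ a *miss* if $b(x)-a(x)\ne f_x(a,b)$. Let $1\le M\le n$ and $D\geq0$. For a random image $a$, the probability that some image $b$ has at most $M$ misses and differs from $a$ in at least $M+D$ pixels is at most
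$$(3nQ/M)^Mq^D.$$

*Proof:* There are at most $(3nQ/M)^M$ choices for the set of misses and the values of $b$ on it. Fix one choice, and reveal $a$ in order. Outside the set of misses, $b(x)=a(x)+f_x$, and $f_x$ is known before $a(x)$ is revealed. Whenever $f_x\ne0$, the requirement $a(x)+f_x\in\mathcal A$ excludes either $a(x)=0$ or $a(x)=Q-1$. It thus has conditional probability at most $q$. It must be met at least $D$ times. ∎

Let $\Phi$ be a twist, and suppose that $\tilde b=b\circ\Phi$ agrees with $a$ on $K$. The pixels $x$ and $\Phi x$ have the same past, which is invariant under $\Phi$. Since $\Phi$ acts on $x$ and on its boxes $Y_j$ by the same element of $G$, we have $\varphi^b_{\Phi x}=\varphi_x^a$. Subtracting two instances of (1) gives
$$\tilde b(x)-a(x)=\varphi_x^a(H_{a^x}-H_{b^x})+\varphi_x^a(H_b-H_a)+Z_x(a)-Z_{\Phi x}(b).\tag{3}$$

Order the pixels by listing $K$ first and then the others by decreasing $\tau$. Put $f_x=0$ on $K$ and on the axes of the grid. Elsewhere, let $f_x$ be the integer nearest to the first term on the right of (3), rounding ties down. For fixed $\Phi$, this is a function of $a$ and $\tilde b$ on the past of $x$. By (3):

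$(\ast)$ If $x$ is a miss for $(a,\tilde b)$, then $x$ is bad for $a$, or $\Phi x$ is bad for $b$, or $x\notin K$ and $|\varphi_x^a(H_b-H_a)|\ge1/6$.

We will always apply Claim 5 with these functions $f_x$. The next two claims will rule out sparse differences.

**Claim 6:** Let $X\subset\Omega$ be the complement of quadrants 2 and 4, and let $u:\Omega\to\mathbb R$ be nonzero. Conditionally on any values of $a$ outside $X$, the probability that $H_{a+u}=H_a$ is at most $q^{cN^2/\log N}$.

*Proof:* The equation is a linear system in $a$:
$$\sum_ya(y)\sum_{x:\ \|x-y\|^2=m}u(x)=-H_u(m),\qquad m\ge1.\tag{4}$$
It suffices to find $cN^2/\log N$ linearly independent columns indexed by pixels of $X$. Indeed, once all other pixel values are fixed, (4) has at most one solution for the values at those pixels.

For each pixel $y$, choose a point $x(y)$ of the support of $u$ farthest from $y$. This point is a vertex of the convex hull of the support. The edges of the hull are distinct integer vectors of total length at most $4N$, so the hull has $O(N^{2/3})$ vertices. The points of the square $[-L,L]^2$ for which a given vertex is farthest form a convex set, whose boundary contains $O(N)$ pixels. Ties occur only on these boundaries, and hence at $O(N^{5/3})$ pixels.

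Thus, for at least $N^2/3$ pixels $y\in X$, the point $x(y)$ is unique and different from $y$. The last nonzero entry in the column of such a pixel is in row $m=\|y-x(y)\|^2$.

The map $y\mapsto y-x(y)$ is injective. To see this, suppose that $y-x(y)=y'-x(y')=\xi$, and put $e=y'-y$. Then $y-x(y')=\xi-e$ and $y'-x(y)=\xi+e$ both have length at most $\|\xi\|$. The parallelogram law forces $e=0$.

By the Cauchy–Schwarz inequality, our vectors $y-x(y)$ therefore have at least
$$\frac{(N^2/3)^2}{\sum_{m\le2N^2}r_2(m)^2}\ge\frac{cN^2}{\log N}$$
different lengths. Columns whose last nonzero entries lie in different rows are independent. ∎

**Claim 7:** There is $\varepsilon_0>0$ such that almost every image $a$ in the corner model has the following property for all large $h$. Let $b$ be any image that differs from $a$ in at most $\varepsilon_0h^2$ pixels of depth at most $h$.

(a) If $H_b(z)=H_a(z)$ for $|z|\le h$, then $a$ and $b$ agree up to depth $h/20$.

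(b) If the values $H_b(z)-H_a(z)$, $|z|\le h$, all lie in $I$ or all lie in $-I$, then $a$ and $b$ differ in at most one pixel of depth at most $h/20$.

*Proof:* Fix a candidate $u$ for the restriction of $b-a$ to depth at most $h$, and suppose that it violates the conclusion of (a) or (b). Fix also the corresponding target set, $\{0\}$, $I$ or $-I$. For $|z|\le h$ and $z\ne\bar z$,
$$H_{a+u}(z)-H_a(z)=H_u(z)+\sum_{i,\theta,e}u(i,\theta e)\,a(i^*,\theta(z-e)).\tag{5}$$
Here $\theta$ is the identity or the transposition, $e$ and $z-e$ belong to $\mathbb N^2$, and we keep only the terms with $u(i,\theta e)\neq0$. Let
$$W=\{z:|z|\le h,\ z_2\ge h/20,\ z_1-z_2>h/20\}.$$
This set has at least $ch^2$ elements.

For this proof, order the pixels $(i,k)$ by depth, then by $\max(k_1,k_2)$, then by $i$, and then by the sign of $k_1-k_2$. For $z\in W$, the terms of (5) with $|e|\le h/20$ involve distinct pixels, in an order that does not depend on $z$. These pixels come after those of all the other terms. There are at least two such terms in case (a), and at least four in case (b).

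Put $\kappa=1$ in case (a) and $\kappa=3$ in case (b). Let $B_z$ consist of the last $\kappa$ pixels that occur in (5). Each pixel belongs to at most $\kappa$ of the sets $B_z$. We can therefore choose $W'\subset W$, with $|W'|\ge|W|/9$, for which these sets are disjoint.

The expression (5) is a linear form in the values on $B_z$, plus a function of the pixels that precede all of $B_z$. The linear form takes at least $\kappa(Q-1)+1$ values, which is more than the size of the target set. Given the preceding pixels, (5) thus lies in the target set with probability at most $q_1=1-(\min\nu)^3$.

The sets $B_z$ may interlace, so we combine these bounds as follows. Reveal the pixels in order. Set $M_z=q_1$ until every pixel preceding all of $B_z$ has been revealed. From then on, let $M_z$ be the conditional probability that (5) lies in the target set. When a factor switches to the second definition, it does not increase. Among the factors that have already switched, revealing a pixel changes at most one and preserves its conditional mean. Hence $\prod_{z\in W'}M_z$ is a supermartingale. The probability that all the conditions hold is therefore at most $q_1^{|W'|}\le e^{-ch^2}$.

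For large $h$ there are at most $3h^2$ pixels of depth at most $h$, and so at most $(18Q/\varepsilon_0)^{\varepsilon_0h^2}$ candidates $u$. If $\varepsilon_0$ is small, the union bound is summable in $h$. The Borel–Cantelli lemma completes the proof. ∎

### D. Recovering the corners

This subsection takes place in the corner model.

**Claim 8:** For each $\delta>0$, there are an integer $h_0$ and a compact set $T$ of probability at least $1-\delta$ such that any $a,b\in T$ that agree up to depth $h_0$ satisfy the following.

(a) For every integer $h$, if $H_a(z)=H_b(z)$ for $|z|\le2h$, then $a$ and $b$ agree up to depth $h/20$.

(b) If all values of $H_b-H_a$ lie in $I$, or all lie in $-I$, then $a$ and $b$ differ in at most one pixel.

*Proof:* Apply Claim 5 to the pixels of depth at most $h$, with $M=3\varepsilon h^2$, $D=(\varepsilon_0-3\varepsilon)h^2$ and $\Phi$ the identity. Choose $\varepsilon$ so small that the resulting bound is at most $e^{-ch^2}$. This choice does not depend on $J$. Next choose $J$ by Claim 4(b), with $\delta/2$ in place of $\delta$.

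By the Borel–Cantelli lemma and inner regularity, there are $h_0\ge2^{2J+4}$ and a compact $T$ of probability at least $1-\delta$ with the following property. For every image in $T$ and every $h\ge h_0$, the conclusions of Claims 4(b) and 7 hold, and the event in Claim 5 does not occur.

Part (a) is trivial for $h<h_0$, so let $h\ge h_0$. The filter of a pixel of depth at most $h$ reads only labels with $|z|\le2h$. Under either hypothesis, $(\ast)$ and Claim 4(b) therefore allow at most $3\varepsilon h^2$ misses up to depth $h$. Hence $a$ and $b$ differ in at most $\varepsilon_0h^2$ of these pixels, and Claim 7 applies. For (b), let $h\to\infty$. ∎

**Claim 9:** There is a set of probability one in which any two images $a,b$ with $H_a=H_b$ satisfy $b=a\circ\gamma$ for some $\gamma\in\Gamma$.

*Proof:* We begin with two observations.

First, let $S$ be a measurable set of images. As the depths of $x$ and $y$ tend to infinity,
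$$\Pr\big(a\in S,\text{ but some image equal to }a\text{ off }\{x,y\}\text{ is not in }S\big)\to0.\tag{6}$$
Indeed, approximate $S$ by a set $S'$ depending on finitely many pixels. Once $x$ and $y$ are not among these pixels, the probability in (6) is at most $C\Pr(S\triangle S')$.

Second, associate with an image $a$ its eight *arrays* $k\mapsto a(i,k)$ and $k\mapsto a(i,\bar k)$, extended by zero outside $\mathbb N^2$. For an array $\beta$ and integers $n\ge n'\ge0$, put
$$\beta_{n,n'}(z)=\beta(z_1-n,z_2-n')+\beta(z_2-n,z_1-n').$$
Call the image *ordinary* if its eight arrays are distinct and if, for all $\beta,n,n'$ and all $z_2\geq0$, the set of values taken infinitely often by $\beta_{n,n'}(z)$ as $z_1\to\infty$ is
$$\{0\}\ \text{ if }z_2<n',\qquad\mathcal A\ \text{ if }n'\le z_2<n,\qquad I\ \text{ if }z_2\ge n.\tag{7}$$
By independence, almost every image is ordinary.

By Claim 8 and inner regularity, almost all images are covered by countably many compact sets $P$ of ordinary images, such that any two elements of one set satisfy Claim 8(b). Fix such a set $P$. Let $S$ be the compact set of all images that have the same histogram as some element of $P$.

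By (6), almost every $a\in S$ is ordinary and has the following property for each corner $i$. For infinitely many $r$, changing the value at $(i^*,(r,0))$ by a suitable $\eta=\pm1$ gives an image $a'\in S$. Fix such an $a$, and any $b\in P$ with $H_b=H_a$. For such a corner $i$ and such an $r$, put $\alpha=a(i,\cdot)$, and choose $b'\in P$ with $H_{b'}=H_{a'}$.

The function $H_{b'}-H_b=H_{a'}-H_a$ takes its values in $\eta I$. It equals $\eta\,\alpha_{r,0}(z)$ for $z_1>z_2$, and so is not identically zero. By Claim 8(b), $b'$ differs from $b$ in exactly one pixel. Let $\eta'\ne0$ be the change at that pixel, and let $n\ge n'$ be its two corner coordinates in decreasing order. For one of the arrays $\beta$ of $b$, we obtain
$$\eta\,\alpha_{r,0}(z)=\eta'\beta_{n,n'}(z)\qquad(z_1>z_2\ge0).$$
Comparing the sets (7) on the two sides gives $n'=0$, $n=r$ and $\eta'=\eta$. Taking $z_2<r\le z_1$ now shows that $\alpha(k)=\beta(k)$ whenever $k_2<r$. Some array $\beta$ occurs for infinitely many $r$, and for this array $\alpha=\beta$.

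Each corner of $a$ is thus a corner of $b$, possibly transposed. Since the arrays of $a$ are distinct, $b=a\circ\psi$ for a rearrangement $\psi$.

It remains to show that $S_\psi=\{a:H_{a\circ\psi}=H_a\}$ has probability zero when $\psi\notin\Gamma$. In that case there are arbitrarily deep labeled pairs $\{x,y\}$ whose label is not that of $\{\psi^{-1}x,\psi^{-1}y\}$. For a suitable $i$, the pairs $(i,(r,0)),(i^*,(r,0))$ will do. At this label, $H_a-H_{a\circ\psi}$ is a multilinear quadratic polynomial in which $a(x)a(y)$ has coefficient one. It cannot vanish for all choices of $a(x)$ and $a(y)$. Hence (6) gives $\Pr(S_\psi)=0$.

Discarding the countably many null sets encountered above proves the claim. ∎

### E. End of the proof

Let $a$ be a random image on $\Omega$. Given $H_a$, draw $b$ independently from the conditional law of a random image with that histogram. Then $b$ is also a random image, and $H_a=H_b$.

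**Claim 10:** With probability tending to one, $b\circ g=a$ for some $g\in G$.

*Proof:* Keep the values of $a$ and $b$ up to depth $\sqrt L$, and complete them with independent samples to random images $a^\circ,b^\circ$ on $\Omega_\infty$. By Claim 1, their histograms agree for $|z|<\sqrt L$.

The laws of the pairs $(a^\circ,b^\circ)$ live on a compact space. Under any subsequential weak limit, both images are random images. Their histograms agree almost surely, because each histogram entry depends on finitely many pixels. By Claim 9, the two limiting images almost surely differ by an element of $\Gamma$.

Fix $\delta>0$, and take $h_0$ and $T$ from Claim 8. The event that $b^\circ\circ\gamma$ agrees with $a^\circ$ up to depth $h_0$ for some $\gamma\in\Gamma$ depends on finitely many pixels. Its probability therefore tends to one. With probability at least $1-33\delta$, the image $a^\circ$ and all 32 images $b^\circ\circ\gamma$ lie in $T$. Claim 8(a), with $h=\lfloor\sqrt L/3\rfloor$, then extends the agreement to depth $h/20>16N^{1/4}$.

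We now return to the grid and its parameters. Since $\delta$ was arbitrary, with probability tending to one there are $g\in G$ and a twist $\Phi$ such that
$$\tilde b=b\circ g\circ\Phi\quad\text{agrees with }a\text{ on }K.$$
Apply Claim 4(a) to $a$ and to the eight images $b\circ g$. Since $H_{b\circ g}=H_a$, statement $(\ast)$ shows that $(a,\tilde b)$ has at most $M=2N^2/\log^4N$ misses, with probability tending to one. Next apply Claim 5 with $D=N^2/\log^3N$ to each of the four twists. Its bound tends to zero. Hence, with probability tending to one, $u_0=\tilde b-a$ has at most $2N^2/\log^3N$ nonzero values.

There are at most $\exp(N^2/\log^2N)$ possible functions $u_0$. For fixed $u_0$ and $\Phi$, the difference
$$u=b\circ g-a=(a\circ\Phi-a)+u_0\circ\Phi$$
is determined by the values of $a$ in quadrants 2 and 4, that is, outside $X$. By Claim 6, the probability that some choice of $u_0$ and $\Phi$ gives $u\ne0$ and $H_{a+u}=H_a$ is at most
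$$4\exp(N^2/\log^2N)\,q^{cN^2/\log N}\longrightarrow0 .$$
Thus $b\circ g=a$ with probability tending to one. ∎

To deduce part 1 of Theorem 2, choose for each histogram a $G$-orbit of largest probability among the images with that histogram. Let $\mathcal T_N$ be the union of these orbits. Two of its elements have the same histogram exactly when they lie in the same orbit. Given $a$, the image $b$ is at least as likely to lie in the chosen orbit as in the orbit of $a$. Claim 10 therefore gives $\Pr(\mathcal T_N)\to1$.

Under the hypothesis of part 2, images with the same nonzero histogram are equally likely. This is clear when $\nu$ is uniform. When $Q=2$, it holds because $\sum_mH_a(m)=\binom n2$ determines the number $n\ge2$ of points. The histogram is nonzero with probability tending to one.

Suppose that $H_a\neq0$ and that some image outside the orbit of $a$ has the same histogram. An orbit has at most eight elements, so $b$ falls outside the orbit of $a$ with conditional probability at least $1/9$. By Claim 10, the set of such images $a$ has probability tending to zero. This completes the proof of Theorem 2. ∎
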